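\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ub}{\bar u}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\title{A Data-Independent Bound on the Support Changes of Forward-Backward Splitting for Sparse Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-backward splitting (FBS) for $\ell_1$-regularized least squares passes through a succession of phases, within each of which the support and signs of the iterates are fixed. Known identification bounds for this process depend on the problem data and degenerate with them. We prove that, for a constant step-size at most $1/L$, the number of phases is bounded by a function of the number $n$ of variables alone. The bound is uniform in the matrix, the observations, the regularization parameter, the step-size and the starting point. It requires neither uniqueness nor strict complementarity. Our proof gives no explicit value for the bound, but we show that it is at least $2^{n-2}$.

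The result follows from a general theorem: every orbit of the gradient of a convex, continuously differentiable function on $\R^n$ with $m$ quadratic pieces splits into a number of affine stretches bounded in terms of $n$ and $m$. The theorem also covers gradient projection with step-size at most $1/L$ for quadratic programs, convex or not. Finally, two-dimensional examples show that the support can change infinitely often if the step-size lies in $(1/L,2/L)$, or if it equals $1/L$ and momentum is added as in FISTA.
\end{abstract}

\section{Introduction}

This paper studies the composite problem
\begin{equation}\label{prob}
\underset{x\in\R^n}{\text{minimize}}\quad F(x)=f(x)+g(x),
\end{equation}
where $f$ is quadratic and $g$ is closed, proper and convex. The principal example is sparse least squares, or the LASSO:
\[
(\text{Problem }\ell_1\text{-LS})\qquad
\underset{x\in\R^n}{\text{minimize}}\quad \tfrac12\|b-Ax\|^2+\rho\|x\|_1 ,
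\]
where $\rho>0$ and $A$ has $n$ columns and any number of rows. A second example is quadratic programming, where $g$ is the indicator function of a polyhedron. We write $L$ for the Lipschitz constant of $\nabla f$.

\subsection{Background}

The inertial forward-backward family for Problem \eqref{prob} is
\[
(\text{I-FBS})\qquad
y^{k+1}=x^k+\alpha_k(x^k-x^{k-1}),\qquad
x^{k+1}=\prox_{\lambda g}\big(y^{k+1}-\lambda\nabla f(y^{k+1})\big).
\]
The choice $\alpha_k=0$ is forward-backward splitting (FBS), known as ISTA in the case of Problem $\ell_1$-LS \cite{DDD}. A particular sequence $\alpha_k\uparrow1$ gives FISTA \cite{BT}.

On Problem $\ell_1$-LS, FBS is an affine recursion for as long as the sign pattern of its iterates stays the same. All of its nonlinear behavior therefore lies in the changes of that pattern. Hale, Yin and Zhang \cite{HYZ} showed that after finitely many steps the iterates are confined to an orthant of a coordinate subspace. Johnstone and Moulin \cite{JM1,JM2} extended this to I-FBS and addressed the length of the transient. They observed that the available bounds appear very pessimistic, and that the reduced algorithm still contains a projection onto the orthant. Without strict complementarity, their results allow that projection to switch on and off indefinitely.

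The \emph{time} of the last sign change must depend on the data, since a small step-size delays everything. We ask instead about the \emph{number} of changes. The LASSO regularization path has at most $3^n$ pieces because it never returns to a sign pattern \cite{MY}. No such argument is available for FBS. Its trajectory is curved, it evolves on many time scales at once, and near a degenerate solution the signs are decided by components that can be arbitrarily small compared with the error.

\subsection{Contributions of this Paper}

We show that the number of changes is nevertheless bounded independently of the data. For every $n$ there is a number $N(n)$ such that, on every instance of Problem $\ell_1$-LS with $n$ variables, from every starting point and for every $\lambda\in(0,1/L]$, the iterates of FBS satisfy
\[
\#\{k:\ \sgn(x^{k+1})\ne\sgn(x^k)\}\le N(n).
\]
Thus a complete run of FBS consists of boundedly many affine recursions. One consequence is that, for fixed $n$, the exact iterate $x^K$ can be computed with $O(\log K)$ real arithmetic operations and boundedly many eigenvalue computations.

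The underlying result is Theorem \ref{thm:main}, which concerns iterated gradients of convex piecewise quadratic functions. Its proof is by compactness and does not give an explicit $N(n)$. We complement it with three examples. The first shows that $N(n)\ge2^{n-2}$. The others show that no bound exists for $\lambda\in(1/L,2/L)$, or for $\lambda=1/L$ with any nondecreasing momentum sequence in $[0,1]$ other than zero.

Section \ref{sec:prelim} fixes notation and assumptions, and Section \ref{sec:known} reviews earlier work. Section \ref{sec:global} proves the general theorem. Section \ref{sec:sparse} applies it to FBS and gives the examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Definitions}

The norm $\|\cdot\|$ is Euclidean. The function $\sgn$ takes values in $\{-1,0,1\}$ and acts entrywise, so the sign pattern of a vector determines its support. We write $[t]_+=\max(t,0)$, and $\osc_Ih$ for the difference between the maximum and minimum of $h$ on $I$.

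An \emph{exponential polynomial} is a finite sum $\sum_aP_a(t)e^{at}$ with real exponents $a$ and real polynomials $P_a$. Its \emph{order} is $\sum_a(1+\deg P_a)$.

\subsection{Piecewise Quadratic Functions and Proximal Operators}

We say that $\Phi:\R^n\to\R$ \emph{has $m$ pieces} if it is convex and continuously differentiable, and there are convex quadratic polynomials $\Phi_1,\dots,\Phi_m$ such that at every $u$ some index $\sigma$ satisfies
\[
\Phi(u)=\Phi_\sigma(u),\qquad \nabla\Phi(u)=\nabla\Phi_\sigma(u).
\]
Such a $\sigma$ is \emph{active} at $u$. An \emph{orbit} is a sequence with $u^{k+1}=\nabla\Phi(u^k)$. An interval $[i,j]$, with $j\le\infty$, is \emph{affine} for the orbit if a single $\sigma$ satisfies $u^{k+1}=\nabla\Phi_\sigma(u^k)$ for $i\le k<j$.

The point $\prox_{\lambda g}(y)$ is the minimizer of $\lambda g+\frac12\|\cdot-y\|^2$. The map $\prox_{\lambda g}$ is the gradient of the convex, continuously differentiable function $(\lambda g+\frac12\|\cdot\|^2)^*$.

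\medskip
\noindent\textbf{Assumption PQ.} The function $f$ is a quadratic polynomial, not necessarily convex, and $\lambda>0$ satisfies $\lambda\nabla^2f\preceq I$. The function $g$ is closed, proper and convex, and there are $m$ affine maps such that $\prox_{\lambda g}$ agrees with one of them at every point.
\medskip

The step-size condition holds whenever $\lambda\le1/L$. For $g=\rho\|\cdot\|_1$ the proximal operator is soft thresholding, and $m=3^n$ works. For the indicator of a nonempty polyhedron with $l$ inequalities, $m=2^l$ works, because every projection is a projection onto the affine hull of a face.

\subsection{Three Standard Facts}

\begin{enumerate}
\item A nonzero exponential polynomial of order $D$ has fewer than $D$ real zeros \cite[Part V]{PS}.
\item If the triples of a sufficiently large finite set are colored with two colors, then some subset of any prescribed size has all its triples of one color. This is Ramsey's theorem \cite{GRS}.
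\item A continuous function that agrees at every point with one of finitely many smooth functions is locally Lipschitz \cite{Sch}. Almost everywhere, its derivative equals that of each of these functions with which it agrees at the point.
\end{enumerate}

\section{Known Results}\label{sec:known}

\subsection{Identification for Sparse Optimization}

For Problem $\ell_1$-LS, the gradient of $f$ takes a single value $h^*$ on the solution set. Let $E=\{i:|h_i^*|=\rho\}$ and $\omega=\min_{i\notin E}(\rho-|h_i^*|)$. Hale, Yin and Zhang \cite{HYZ} bound the number of FBS iterates with support outside $E$ by a quantity of order $\|x^0-x^*\|^2/(\lambda\omega)^2$, where $x^*$ is a solution. Finite identification of $E$ by I-FBS is the subject of \cite{JM1}, whose proofs were corrected in \cite{JM2}. For a broad class of regularizers, Fadili, Malick and Peyr\'e \cite{FMP} show that the support eventually lies between that of the limit and the analogue of $E$. These results do not count changes inside $E$.

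Under strict complementarity, the support is eventually equal to that of the limit \cite{BM,LFP}. Nutini, Schmidt and Hare \cite{NSH} bound the identification time for strongly convex problems in terms of the condition number and the complementarity margin. Tao, Boley and Zhang \cite{TBZ} classify the affine regimes through which ISTA and FISTA pass, and show that a final regime is reached when the solution is unique and strictly complementary. Our theorem bounds the number of regimes of ISTA with no such hypotheses. The tendency of momentum to disturb identification is discussed in \cite{BI}.

\subsection{Related Dynamical Systems}

For piecewise smooth differential equations, the number of switches in a bounded time interval is studied in \cite{Sus,SP,Shen}. Those results make no use of a gradient structure. They cannot extend to infinite horizons or unbounded coefficients, as a linear rotation shows.

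Several ingredients of our proof come from elsewhere. Monotone quotients of energy and distance are used in the logarithmic convexity method of Agmon and Nirenberg \cite{AN}, and in the proof of Thom's gradient conjecture \cite{KMP}. We also use Minty's parametrization of a monotone graph \cite{Minty}. The example with exponentially many changes combines the iterated tent map, as in \cite{Tel}, with the simulation of one-way circuits by symmetric networks through scale separation, as in \cite{SO}.

\section{A Global Analysis of Piecewise Affine Gradient Maps}\label{sec:global}

\begin{theorem}\label{thm:main}
For all $n$ and $m$ there is a number $N_0(n,m)$ with the following property. If $\Phi:\R^n\to\R$ has $m$ pieces, then for every orbit of $\nabla\Phi$ the half-line $[0,\infty)$ is a union of at most $N_0(n,m)$ affine intervals.
\end{theorem}

The proof occupies this section. We take orbits with more and more switches, and assign to each piece a reference solution of its affine recursion that cannot be improved. We subtract one of these solutions from the orbit and rescale the remainder. A Lyapunov function shows that, for a suitable rescaling, the remainder converges to a nonzero vector. It follows that another reference solution is much closer to the orbit. This cannot continue, because there are only $m$ of them.

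\subsection{Sequences of Counterexamples}

Suppose that the theorem fails for some $n$ and $m$. If an orbit is cut greedily into maximal affine intervals, the union of two consecutive ones is not affine. We therefore have a sequence of \emph{instances}, indexed by $\nu$. Each consists of a function $\Phi$, an orbit, and a finite set of integers called \emph{marks}. No interval between two marks is affine, and the number of marks tends to infinity with $\nu$. We suppress $\nu$ and use the following conventions.

\begin{itemize}
\item The \emph{window} is the real interval from the first mark to the last.
\item To \emph{thin} is to pass to a subsequence of instances and delete marks, in such a way that the number of marks still tends to infinity. If the window is cut into boundedly many intervals, we can thin so that it lies in one of them.
\item Limits and the symbols $o$ and $O$ refer to $\nu\to\infty$ and are uniform on the window. We also write $x\lesssim y$ for $x\le O(y)$. Implied constants do not depend on $\nu$. Other numbers may, unless they are called fixed.
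\item A property holds \emph{recurrently} if it holds at some integer time between any two marks.
\end{itemize}
Estimates and recurrent properties survive thinning. We begin with three reductions.

\subsubsection*{The pieces are strongly convex}
Add $\epsilon\|u\|^2$ to $\Phi$ and to each $\Phi_\sigma$. A finite part of the orbit depends continuously on $\epsilon$, and failing to be affine is an open condition. So we may assume that every $\nabla^2\Phi_\sigma$ is positive definite. Denote its eigenvalues by $\beta_{\sigma j}>0$ and its orthonormal eigenvectors by $e_{\sigma j}$. After passing to a subsequence, the eigenvectors converge.

\subsubsection*{The marks are widely spaced}
Color a triple $i<j<k$ of marks according to whether $j-i\le k-j$, and thin so that all triples have one color. If the inequality always fails, reverse time. This is allowed because $u^k=\nabla\Phi^*(u^{k+1})$, and the conjugate $\Phi^*$ has the $m$ pieces $\Phi_\sigma^*$. Now move the first mark to the origin. Each later mark is at least twice its predecessor. After thinning again, the first mark and all ratios of consecutive marks tend to infinity.

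\subsubsection*{Reference solutions}
Every solution $\ub_\sigma$ of $\ub_\sigma(k+1)=\nabla\Phi_\sigma(\ub_\sigma(k))$ extends to real times as a vector of exponential polynomials of order at most $n+1$. Its exponents are among $0$ and the $\log\beta_{\sigma j}$. Put
\[
Q_{\sigma j}(k)=\beta_{\sigma j}^{-k}\,\langle u^k-\ub_\sigma(k),e_{\sigma j}\rangle .
\]
Changing $\ub_\sigma$ adds arbitrary constants to these sequences. Color a triple $k_1<k_2<k_3$ of marks according to whether $\osc_{[k_1,k_2]}Q_{\sigma j}\ge\osc_{[k_2,k_3]}Q_{\sigma j}$, and thin to one color. If the inequality always holds, make $Q_{\sigma j}$ vanish at the last mark. Otherwise make it vanish at the first. Doing this for all $\sigma$ and $j$ fixes the $\ub_\sigma$ and gives
\begin{equation}\label{opt}
\max_I|Q_{\sigma j}|\le2\osc_IQ_{\sigma j}\qquad\text{for every interval $I$ between two marks.}
\end{equation}

\begin{proposition}\label{prop:improve}
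For each index $\tau$ there is, after thinning, an index $\sigma$ such that throughout the window
\[
u^k\ne\ub_\tau(k)\qquad\text{and}\qquad\|u^k-\ub_\sigma(k)\|=o\big(\|u^k-\ub_\tau(k)\|\big).
\]
\end{proposition}

If we apply the proposition $m$ times in succession, some index is repeated, which is absurd. So the proposition implies Theorem \ref{thm:main}.

To prove it, fix $\tau$ and write $\ub=\ub_\tau$ and $w^k=u^k-\ub(k)$. Since no interval between marks is affine, $w^k\ne0$ recurrently. Let $\cE$ be the set of averages of two numbers, not necessarily distinct, taken from $0$ and all the $\log\beta_{\sigma j}$.

\subsection{Regular Functions}

After each thinning we tacitly discard the two end marks and call them $T_0$ and $T_1$. Hence estimates already obtained hold on $[T_0,T_1]$, which contains $[t/16,16t]$ for every $t$ in the window. Put
\[
\eta(t)=(T_0/t)^{1/2}+(t/T_1)^{1/2}.
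\]
Thinning only increases $\eta$. On the window, $\eta=o(1)$ and $\int\eta^{1/2}\,dt/t=o(1)$.

Call a number $a$ \emph{neutral} if $|a|T_1\le1$ and \emph{steep} if $|a|T_0\ge1$. After thinning, any given number is one or the other. In the first case $at=O(\eta)$, and in the second $|a|t\to\infty$.

A function $h$ is \emph{regular}, with exponent $a$ and fixed power $p$, if for some $C\ne0$
\[
h(t)=(1+o(1))\,Ct^pe^{at},\qquad th'(t)/h(t)=at+p+O(\eta).
\]
We always thin so that $a$ is neutral or steep, and we give $h$ the same name. Products and quotients of regular functions are regular, as are fixed powers of their absolute values.

\begin{lemma}\label{lem:reg}
The following hold after thinning.
\begin{enumerate}
\item[(i)] An exponential polynomial of bounded order is zero or regular. Its exponent is one of those occurring in it, and its power is a nonnegative integer.
\item[(ii)] A regular function $h$ has a limit in $[-\infty,\infty]$. If the limit is finite, then $th'=o(1)$. If it is infinite, then $1+t|h'/h|=o(|h|)$.
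\end{enumerate}
\end{lemma}

\begin{proof}
(i) Thin so that all differences of exponents are neutral or steep. The neutral differences group the exponents into clusters. The cluster of $a$ contributes $e^{at}h_a(t)$, where $h_a$ solves a linear differential equation of bounded order $D$ whose characteristic roots have modulus at most $1/T_1$. For $i<D$, consider the solution that has the same initial data at $0$ as $t^i$. Rescaling time by $T_1$ shows that it equals $t^i(1+O(t/T_1))$, and that $t$ times its derivative equals $t^i(i+O(t/T_1))$.

Our function is thus a sum of such perturbations of monomials $Ct^ie^{at}$, with one $a$ per cluster. The quotient of two of these monomials is monotone, so we can thin until one of them is the largest in modulus throughout $[T_0,T_1]$. Let $\pi(t)=C't^{i'}e^{bt}\le1$ be the modulus of another one divided by the largest. If $b=0$, then $\pi\le t/T_1$ or $\pi\le T_0/t$. If $b$ is steep, comparing $t$ with $t/2$ or $2t$ gives $\pi=O(e^{-|b|t/2})$. In both cases $(1+|b|t)\pi=O(\eta)$, which proves (i).

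(ii) If $h$ is neutral with power zero, pass to a subsequence along which $C$ converges in $[-\infty,\infty]$. Otherwise $|C|t^pe^{at}$ is monotone and changes by a factor tending to infinity between marks, so after thinning it tends to $0$ or $\infty$. When the limit is finite, $th'=o(1)$ is immediate for neutral $h$. For steep $h$ it follows from the comparison with $t/2$ or $2t$ used above. The last claim follows by considering $1/h$.
\end{proof}

\subsection{Moving Frames}

A \emph{frame} is a positive continuous function $\psi(t)$. Given a frame, put
\[
r(t)=\frac{\psi(t+1)}{\psi(t)},\qquad
\xi^k=\frac{w^k}{\psi(k)},\qquad
\Delta_{k+1}=\xi^{k+1}-\xi^k,\qquad
q^k=\frac{\xi^k+\xi^{k+1}}2,
\]
and let $\xi(t)$ be the piecewise linear interpolation of $\xi^k$. The convex functions
\[
\Phi^t(v)=\frac{\Phi(\ub(t)+\psi(t)v)-\psi(t)\langle\ub(t+1),v\rangle}{\psi(t)\psi(t+1)}
\]
satisfy $\xi^{k+1}=\nabla\Phi^k(\xi^k)$.

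For $q\in\R^n$, let $v$ be the unique solution of $v+\nabla\Phi^t(v)=2q$. It depends continuously on $(t,q)$. Define
\[
G(t,q)=\nabla\Phi^t(v)-v,\qquad
\Psi(t,q)=\Phi^t(v)-\tfrac12\|v\|^2+\tfrac14\|G(t,q)\|^2 .
\]
Then $G(k,q^k)=\Delta_{k+1}$. With $d_k=\|G(k+1,q^k)-\Delta_{k+1}\|$, we have
\begin{equation}\label{jump}
\Psi(k+1,q^{k+1})-\tfrac14\|\Delta_{k+2}\|^2\ \ge\ \Psi(k+1,q^k)+\tfrac14\|G(k+1,q^k)\|^2-\tfrac18d_k^2 .
\end{equation}
To see this, let $v$ correspond to $(k+1,q^k)$ and let $v^+=\nabla\Phi^{k+1}(v)$. Then $\|v^+-\xi^{k+1}\|=d_k/2$. The gradient inequality for $\Phi^{k+1}$ at $v$ can be written as
\[
\Phi^{k+1}(\xi^{k+1})-\tfrac12\|\xi^{k+1}\|^2\ge\Phi^{k+1}(v)-\tfrac12\|v\|^2+\tfrac12\|v^+-v\|^2-\tfrac12\|v^+-\xi^{k+1}\|^2,
\]
which is \eqref{jump}.

Say that $\sigma$ is active at $(t,q)$ if it is active at $\ub(t)+\psi(t)v$. In that case $G$ and $\Psi$ can be computed from $\Phi_\sigma$. Use coordinates in the basis $e_{\sigma j}$, omit $\sigma$ from their subscripts, and put $\varphi(t)=\nabla\Phi_\sigma(\ub(t))-\ub(t+1)$. Then $\nabla\Phi^t(v)_j=(\beta_jv_j+\varphi_j/\psi)/r$. Solving for $v$ gives
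\begin{equation}\label{piece}
G_j=\mu_jq_j+\gamma_j,\qquad
\Psi=\Psi_\sigma^0+\sum_j\big(\gamma_jq_j+\tfrac12\mu_jq_j^2\big),
\end{equation}
where
\begin{equation}\label{coef}
\mu_j=2\,\frac{\beta_j-r}{\beta_j+r},\qquad
\gamma_j=\frac{2\varphi_j}{\psi\,(\beta_j+r)},\qquad
\Psi_\sigma^0=\frac1{r\psi^2}\Big(\Phi_\sigma(\ub)-\sum_j\frac{\varphi_j^2}{2(\beta_j+r)}\Big).
\end{equation}
Note that $|\mu_j|\le2$, however large or small the eigenvalues are.

\subsection{Locating the Growth Rate}

\begin{lemma}\label{lem:rate}
After thinning, there are numbers $a_0$ and $\kappa_+,\kappa_-\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] Every element of $\cE-a_0$ is neutral or steep. Let $\delta_+$ be the minimum of $1$ and the positive steep elements, and $\delta_-$ the minimum of $1$ and the moduli of the negative steep elements. Then $\kappa_\pm=o(\delta_\pm)$.
\item[(ii)] Recurrently there is a time $k$, called a \emph{peak}, such that $w^k\neq0$ and, for all $j$ in the window,
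\[
\|w^j\|\le\|w^k\|e^{(a_0+\kappa_+)(j-k)}\ \ (j\ge k),\qquad
\|w^j\|\le\|w^k\|e^{(a_0-\kappa_-)(j-k)}\ \ (j\le k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: records.} For a slope $a$, call $k$ a \emph{left record} if $w^k\ne0$ and $k$ maximizes $\|w^j\|e^{-aj}$ over the $j\le k$ in the window. Define \emph{right records} with $j\ge k$. Color a triple $k_1<k_2<k_3$ of marks by comparing the maxima of $\|w^j\|e^{-aj}$ on $[k_1,k_2]$ and $[k_2,k_3]$. After thinning to one color, left records or right records occur recurrently. For a sufficiently negative slope, every $k$ with $w^k\ne0$ is a left record. For a sufficiently positive slope, every such $k$ is a right record.

Let $K\to\infty$ slowly. For each component $(a_1,a_2)$ of $\R\setminus\cE$, put $h=\min(1,a_2-a_1)$ and list those finite points
\[
a_1+ih/K^2,\qquad a_2-ih/K^2\qquad(0\le i\le K^3)
\]
that lie in its closure. Add one very negative and one very positive slope. If $K$ grows slowly enough, we can carry out the thinning above for every slope on the list. There are then consecutive slopes $a<b$ such that left records for $a$ and right records for $b$ both occur recurrently.

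Take a left record $k_1$ and a right record $k_2\ge k_1$, and let $k$ maximize $\|w^j\|e^{-aj}$ on $[k_1,k_2]$. Then
\begin{equation}\label{peak}
\|w^j\|\le\|w^k\|e^{b(j-k)}\ \ (j\ge k),\qquad\|w^j\|\le\|w^k\|e^{a(j-k)}\ \ (j\le k).
\end{equation}
After deleting every second mark, such times $k$ occur recurrently.

Let $(a_1,a_2)$ be the component containing $(a,b)$, and suppose that $b-a\le h/K^2$. Choose
\[
(a_0,\kappa_-,\kappa_+)=
\begin{cases}
(a_1,\,0,\,2h/K)&\text{if }a-a_1\le h/K,\\
(a_2,\,2h/K,\,0)&\text{if }a_2-b\le h/K,\\
(a,\,0,\,h/K^2)&\text{otherwise.}
\end{cases}
\]
Then (i) and (ii) hold after thinning. If instead $b-a>h/K^2$, then $[a,b]$ is at distance at least $K$ from $\cE$. We show that this is impossible.

\emph{Step 2: the rate is not far from $\cE$.} Use the frame
\[
\psi(t)=\max_j\|w^j\|\min\big(e^{a(t-j)},e^{b(t-j)}\big),
\]
where $j$ ranges over the window. The slope of $\log\psi$ lies in $[a,b]$. Moreover $\|\xi^j\|\le1$, with equality at the times \eqref{peak}. Every ratio $\beta_j/r$ tends to $\infty$ or to $0$, and we call $\beta_j$ large or small accordingly. Thus $\mu_j\to\pm2$. Put
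\[
H_\sigma=\Phi_\sigma(\ub)-\sum_{\beta_j\text{ large}}\frac{\varphi_j^2}{2\beta_j},
\]
and consider the functions
\[
\frac{\varphi_j}{\beta_j\psi}\ \ (\beta_j\text{ large}),\qquad
\frac{\varphi_j}{r\psi}\ \ (\beta_j\text{ small}),\qquad
\frac{H_\sigma-H_{\sigma'}}{r\psi^2}.
\]
Their numerators are exponential polynomials with exponents in $\cE$, $\cE$ and $2\cE$ respectively. By Lemma \ref{lem:reg}, each function is zero or has a logarithmic derivative of constant sign and modulus at least $K/2$. After thinning, each tends to $0$ or $\pm\infty$.

By \eqref{coef}, $\gamma_j$ is $2+o(1)$ times a function of one of the first two kinds. If all the $\gamma_j$ of a piece $\sigma$ tend to zero, then \eqref{coef} also gives $\Psi_\sigma^0=H_\sigma/(r\psi^2)+o(1)$.

Let $k$ satisfy \eqref{peak}, and let $\sigma$ be active at $(k-1,q^{k-1})$. Since $\|\Delta_k\|\le2$, all the $\gamma_j$ of $\sigma$ tend to zero. Put $\hat\Psi=\Psi-H_\sigma/(r\psi^2)$, and follow the polygonal path from $(k-1,q^{k-1})$ through $(k,q^{k-1})$ to $(k,q^k)$. Where a piece $\sigma'$ is active on this path, either $\|G\|+|\hat\Psi|\to\infty$, or
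\begin{equation}\label{deep}
G=J_{\sigma'}q+o(1),\qquad\hat\Psi=\tfrac12\langle q,J_{\sigma'}q\rangle+o(1).
\end{equation}
Here $J_{\sigma'}$ is symmetric, does not depend on $t$, and has eigenvalues $\pm2$. By continuity, \eqref{deep} holds along the whole path.

On the first leg, $(G,\hat\Psi)$ is continuous and stays within $o(1)$ of a set of at most $m$ points. It therefore changes by $o(1)$, and in particular $d_{k-1}=o(1)$. For $i=k-1$ and $i=k$, \eqref{deep} gives $\|\Delta_{i+1}\|=2\|q^i\|+o(1)$, and hence
\[
\|\Delta_{i+1}\|^2=\|\xi^i\|^2+\|\xi^{i+1}\|^2+o(1),\qquad
\hat\Psi(i,q^i)=\tfrac14\big(\|\xi^{i+1}\|^2-\|\xi^i\|^2\big)+o(1).
\]
Now \eqref{jump}, with $k-1$ in place of $k$, reads $-\frac12\|\xi^k\|^2\ge\frac12\|\xi^k\|^2-o(1)$. This contradicts $\|\xi^k\|=1$.
\end{proof}

\subsection{The Lyapunov Function}

From now on we use only frames of the form
\begin{equation}\label{frame}
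\psi(t)=Ce^{a_0t}\,\Gamma(t+p)/\Gamma(t),\qquad C>0,\quad p\ge0\text{ fixed}.
\end{equation}
Such a frame is regular with exponent $a_0$ and power $p$, and $r(t)=e^{a_0}(1+p/t)$. By \eqref{coef} and Lemma \ref{lem:reg}, we may assume that each $\mu_j$ and $\gamma_j$ is zero or regular, and that $t\mu_j'=O(|\mu_j|)$.

Call a \emph{mode} $(\sigma,j)$ \emph{soft} if $t\mu_j\to0$, and \emph{stiff} otherwise. Since $\mu_j=2\tanh(\frac12\log(\beta_j/r))$, there are two situations.
\begin{itemize}
\item If $p>0$, then $t\mu_j$ tends to $-p$ or to $\pm\infty$, so all modes are stiff.
\item If $p=0$, then $\mu_j$ is constant. Soft modes have $t\mu_j=O(\eta)$. Stiff modes have $\mu_j\gtrsim\delta_+$ or $-\mu_j\gtrsim\delta_-$.
\end{itemize}
For a piece $\sigma$ and any set $J$ of its stiff modes, define the \emph{level}
\[
c_{\sigma,J}=\Psi_\sigma^0-\sum_{j\in J}\frac{\gamma_j^2}{2\mu_j}.
\]
To each mode and each pair of levels we attach a \emph{reach} $R(t)$, which is the size of $\xi$ at which it starts to matter:
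\[
R=|\gamma_j/\mu_j|\ \ (\text{stiff mode}),\qquad
R=t|\gamma_j|\ \ (\text{soft mode}),\qquad
R=(t|c-\tilde c|)^{1/2}\ \ (\text{levels }c,\tilde c).
\]
After thinning, each reach is zero or regular, with exponent in $\cE-a_0$. If $p=0$, its power is a nonnegative multiple of $\frac12$, and the power is positive for soft modes and for pairs of levels. Hence
\begin{equation}\label{RR}
R=O(t|R'|)\qquad\text{for soft modes and pairs of levels, if }p=0.
\end{equation}

Suppose that each reach has been declared \emph{near} or \emph{far}, with zero reaches declared near. Let $s>0$ be constant on each $[k,k+1)$. We call $s$ \emph{admissible} if its value there satisfies, for all $t\in[k,k+1]$,
\begin{equation}\label{adm}
\|\xi^k\|+\|\xi^{k+1}\|+\sum_{\rm near}(R+t|R'|)\le s,\qquad
s\,(1+t|R'/R|)=o(R)\ \text{ for each far }R.
\end{equation}
On $[k,k+1)$ define
\[
V=t\|\Delta_{k+1}\|,\qquad
\theta^2=s\max_{[k,k+1]}\Big(\sum_{\rm near}t|R'|+s\sum_{\rm soft}t|\mu_j|\Big).
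\]
Thus $\theta\lesssim s$ and $\|\xi'\|=V/t\le s$. Finally, let $c_\sigma=c_{\sigma,J}$, where $J$ is the set of near stiff modes of $\sigma$.

\begin{lemma}\label{lem:lyap}
Let $s$ be admissible, and write $G=G(t,q^k)$ for $t\in[k,k+1)$. After thinning, there are a level $c_*$ among the $c_\sigma$ and a function $X$, locally Lipschitz apart from upward jumps at integers, with the following properties.
\begin{enumerate}
\item[(i)] $t\|G\|=O(V+\theta)$ and $|X|=O(sV+s^2)$.
\item[(ii)] $tX'\ge V^2/10-O(\theta^2)$ almost everywhere.
\item[(iii)] Every $t$ is of one of two kinds. At a \emph{far time}, $V\gtrsim R$ for some far reach $R$. At a \emph{near time}, an active piece $\sigma$ has only near modes, the pair $(c_\sigma,c_*)$ is near, and
\begin{equation}\label{Xnear}
X=t(c_\sigma-c_*)+\sum_{j\text{ stiff}}\frac{tG_j^2}{2\mu_j}+O(\theta^2+V^2/t).
\end{equation}
\end{enumerate}
\end{lemma}

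\begin{proof}
\emph{Step 1: drift between iterations.} Hold $q=q^k$ fixed, let $t$ vary in $[k,k+1]$, and let $\sigma$ be active at $(t,q)$. By \eqref{piece}, $\Psi-c_\sigma=\sum_jE_j$, where $E_j$ depends on the type of the mode.

For a \emph{near stiff mode}, put $z_j=-\gamma_j/\mu_j$. Then
\[
G_j=\mu_j(q_j-z_j),\qquad E_j=\frac{G_j^2}{2\mu_j}=\tfrac12G_j(q_j-z_j),
\]
and differentiation gives
\[
\partial_tG_j=\frac{\mu_j'}{\mu_j}G_j-\mu_jz_j',\qquad
t\,\partial_t(tE_j)=-\frac t2\Big(\frac1{t\mu_j}\Big)'(tG_j)^2-(tz_j')(tG_j).
\]
Here $|z_j|\le s$ and $t|z_j'|\le\theta$. Also $t(1/(t\mu_j))'=o(1)$ by Lemma \ref{lem:reg}(ii).

For all other modes, $E_j=\gamma_jq_j+\frac12\mu_jq_j^2$. For a \emph{near soft mode}, $\mu_j$ is constant, and $t|\gamma_j|+t^2|\gamma_j'|\lesssim t|R'|$ by \eqref{RR}. So $tE_j$ and $t\,\partial_t(tE_j)$ are $O(\theta^2)$, and $\partial_tG_j=O(\theta/t)$.

For a \emph{far mode}, $R\lesssim t|\gamma_j|$, and \eqref{adm} gives
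\[
|\mu_j|s=o(|\gamma_j|),\qquad s\,(1+t|\gamma_j'/\gamma_j|)=o(t|\gamma_j|).
\]
It follows that $G_j=(1+o(1))\gamma_j$, and that
\[
E_j=O(s|G_j|),\qquad t\,\partial_t(tE_j)=o(t^2G_j^2),\qquad\partial_tG_j=o(|G_j|+G_j^2/s).
\]

Summing over the modes, we obtain $t|\Psi-c_\sigma|\lesssim st\|G\|+\theta^2$ and, almost everywhere,
\begin{align}
\|\partial_tG\|&\le o(\|G\|+\|G\|^2/s)+O(\theta/t),\label{dG}\\
\big|t\,\partial_t\big(t(\Psi-c_\sigma)\big)\big|&\le o(t^2\|G\|^2)+O(\theta t\|G\|+\theta^2).\label{dPsi}
\end{align}
At $t=k$ we have $G=\Delta_{k+1}$, whose norm is at most $s$. Since $\theta/t=o(s)$, inequality \eqref{dG} keeps $\|G\|\le2s$ on $[k,k+1]$. Gronwall's inequality then gives
\begin{equation}\label{Gclose}
t\|G-\Delta_{k+1}\|\le o(V)+O(\theta).
\end{equation}
The same bound holds for $td_k$. This proves the first part of (i). It also shows that $V\gtrsim R$ whenever the active piece has a far mode with reach $R$.

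\emph{Step 2: the energy.} For $t\in[k,k+1)$ define
\[
W(t)=\Psi(t,q^k)-\tfrac14(k+1-t)\|\Delta_{k+1}\|^2-\tfrac18(t-k)d_k^2,\qquad X_\sigma=t(W-c_\sigma).
\]
By \eqref{jump}, the jumps of $W$ are upward. Step 1 shows that, when $\sigma$ is active,
\begin{equation}\label{Xs}
tX_\sigma'\ge\frac{V^2}8-O(\theta^2),\qquad
X_\sigma=\sum_jtE_j+O\Big(\frac{V^2+\theta^2}t\Big),\qquad
|X_\sigma|\lesssim sV+s^2.
\end{equation}

\emph{Step 3: one level suffices.} Let $\sigma$ be active and let $\sigma'$ be any piece. Write $R$ for the reach of $(c_\sigma,c_{\sigma'})$, so that $X_{\sigma'}-X_\sigma=\pm R^2$. If the pair is near, then $t|(R^2)'|\le2\theta^2$. If it is far and $|c_\sigma-c_{\sigma'}|\lesssim|W-c_\sigma|$, then $R^2\lesssim sV+s^2$ by \eqref{Xs}, and so by \eqref{adm}
\begin{equation}\label{farpair}
V\gtrsim R^2/s\ge R,\qquad t|(R^2)'|=o(R^3/s)=o(V^2).
\end{equation}
In both cases
\begin{equation}\label{transfer}
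tX_{\sigma'}'\ge V^2/10-O(\theta^2).
\end{equation}

By \eqref{adm}, forming a near pair is an equivalence relation on the $c_\sigma$. Differences within a class are negligible compared with differences between classes, and the latter have constant signs. Choose one representative of each class, and let $c_{\sigma_1}<c_{\sigma_2}$ be consecutive representatives.

Suppose that $W$ lies in the middle half of $[c_{\sigma_1},c_{\sigma_2}]$. The active $\sigma$ then satisfies $|c_\sigma-c_{\sigma_i}|\lesssim|W-c_\sigma|$ for $i=1,2$. At least one of these two pairs is far, so $\theta=o(V)$ by \eqref{farpair}. By \eqref{transfer}, $X_{\sigma_1}+X_{\sigma_2}$ is increasing at such times. Consequently $W$ never crosses the midpoint of $[c_{\sigma_1},c_{\sigma_2}]$ downward.

After thinning, one representative $c_*$ is therefore nearest to $W$ throughout the window. Put $X=t(W-c_*)$. Whenever $(c_\sigma,c_*)$ is far, we have $|c_\sigma-c_*|\le3|W-c_\sigma|$. The lemma now follows from \eqref{Xs}, \eqref{farpair} and \eqref{transfer}.
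\end{proof}

\subsection{Convergence in a Suitable Frame}

Call a frame of the form \eqref{frame} \emph{good} if $\xi^k$ tends to a nonzero vector and $k\|\Delta_{k+1}\|=o(1)$ recurrently.

\begin{lemma}\label{lem:power}
Suppose that a frame \eqref{frame} has $p>0$, that $\xi^k=O(1)$, and that $\|\xi^k\|\gtrsim1$ recurrently. Then, after thinning, the frame is good.
\end{lemma}

\begin{proof}
Declare a reach near if its limit is finite, and far otherwise. By Lemma \ref{lem:reg}(ii), a large fixed $s$ is admissible. There are no soft modes, so $\theta=o(1)$. The functions $t(c_\sigma-c_*)$ belonging to near pairs have finite limits. Let $\Lambda$ be the set of these limits.

At near times, \eqref{Xnear} and $G_j/\mu_j=q_j-z_j=O(1)$ give $\operatorname{dist}(X,\Lambda)\le O(V)+o(1)$. At far times, $V\to\infty$ and $|X|=O(V)$. For each fixed $\epsilon>0$, Lemma \ref{lem:lyap}(ii) therefore gives
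\[
tX'\gtrsim1+X^2\qquad\text{whenever }\operatorname{dist}(X,\Lambda)\ge\epsilon .
\]
So $X$ passes through each component of this region at most once, and does so in a bounded amount of logarithmic time. Let $\epsilon\to0$ slowly and thin. Then $X$ converges to a point of $\Lambda$.

Integrating Lemma \ref{lem:lyap}(ii) now gives $\int_t^{2t}V(t')^2\,dt'/t'=o(1)$. Hence $\xi$ varies by $o(1)$ on each interval $[t,2t]$, and each such interval contains a time at which $V=o(1)$. That time is near, and there
\[
q_j-z_j=\frac{tG_j}{t\mu_j}=o(1)\qquad\text{for all }j.
\]
The $z_j$ of near modes converge. Thus the continuous path $\xi(t)$ stays within $o(1)$ of a fixed finite set. Along a subsequence it converges to one point of that set, which is nonzero by hypothesis.
\end{proof}

\begin{lemma}\label{lem:good}
After thinning, there is a good frame.
\end{lemma}

\begin{proof}
We start with the frame $\psi(t)=e^{a_0t}$, so that $p=0$.

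\emph{Step 1: a majorant.} For a neutral reach $R$, we can thin so that either $R\lesssim\|\xi^k\|$ recurrently or $\|\xi\|=o(R)$. Indeed, for fixed $D$, count the intervals between consecutive marks that contain a time with $R\le D\|\xi^k\|$. If the count is unbounded for some $D$, we get the first alternative. Otherwise, letting $D\to\infty$ slowly gives the second. Declare $R$ near in the first case and far in the second.

Let $Z(t)=Ct^{p_0}$ be the leading monomial of a largest near neutral reach, with $Z=0$ if there is none. Put $Z_+=Z$ if $p_0>0$ and $Z_+=0$ otherwise. Let $M=\|\xi\|+Z$. After thinning, the following hold.
\begin{itemize}
\item $M\lesssim\|\xi^k\|$ recurrently.
\item $M=o(R)$ for every far neutral $R$. Indeed, $Z/R$ has a limit and is recurrently $o(1)$.
\item $R\lesssim Z$ and $t|R'|\lesssim\eta Z+Z_+$ for every near neutral $R$. For the second bound, note that $t|R'|\lesssim\eta R$ if $R$ has power zero, and that $R\lesssim(t/T_1)^{1/2}Z$ if $R$ has positive power and $p_0=0$.
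\end{itemize}

Let $P\to\infty$ with $P=o(\delta_\pm t)$. Define
\[
U(t)=\max_jM(j)\,\Omega(j,t),\qquad
\Omega(j,t)=
\begin{cases}
e^{-\kappa_+(j-t)}(t/j)^P,&j\ge t,\\
e^{-\kappa_-(t-j)}(j/t)^P,&j\le t,
\end{cases}
\]
where $j$ ranges over the integers of the present window. The function $U$ is not recomputed when we thin later. We have $M\lesssim U$, and $U(k)=M(k)$ at every peak. Also $U=o(R)$ for far neutral $R$, and
\begin{equation}\label{Uslope}
-o(\delta_-)\le(\log U)'\le o(\delta_+).
\end{equation}

Now let $R$ be a steep reach with exponent $b$, so that $b\ge\delta_+$ or $b\le-\delta_-$. By \eqref{Uslope}, $R/U$ is monotone. Thin so that $R\le U$ throughout or $R\ge U$ throughout, and declare $R$ near or far accordingly. For $t_0$ in the window, put $I=[t_0/8,8t_0]$. Comparison with the time $t_0/16$ or $16t_0$ gives
\begin{equation}\label{margin}
\max_IR\le e^{-|b|t_0/20}\,U(t_0)\ \ (R\text{ near}),\qquad
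\min_IR\ge e^{|b|t_0/20}\max_IU\ \ (R\text{ far}).
\end{equation}

Let $s$ be the smallest step function allowed by the first condition in \eqref{adm}, plus the minimum of $U$ over the window. Then $s\lesssim U$, and $s$ is admissible. So Lemma \ref{lem:lyap} applies.

\emph{Step 2: a local bound on the motion.} Fix $t_0$, and put
\[
\epsilon^2=\eta(t_0)+Z_+(t_0)/U(t_0)=O(1).
\]
We claim that, for every sufficiently small fixed $\chi>0$,
\begin{equation}\label{local}
\int_{(1-\chi)t_0}^{(1+\chi)t_0}\|\xi'\|\,dt\lesssim\sqrt\chi\,\epsilon\,U(t_0),
\end{equation}
with an implied constant independent of $\chi$ and $t_0$. To prove this, rescale the frame so that $U(t_0)=1$, and put $y=1+\|\xi\|$. By Step 1, on $I$ we have
\begin{equation}\label{sloc}
s\lesssim y+V/t,\qquad\theta^2\lesssim\epsilon^2y^2+V^2/t^2 .
\end{equation}

We first obtain a crude bound. On any interval where $s\le S$, parts (i) and (ii) of Lemma \ref{lem:lyap} give $tX'\gtrsim X^2/S^2$ as soon as $|X|/S^2$ is large. Since $X$ does not blow up in either time direction,
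\begin{equation}\label{crude}
X(t)\lesssim\sup_{[t,2t]}s^2,\qquad-X(t)\lesssim\sup_{[t/2,t]}s^2.
\end{equation}
Integrating Lemma \ref{lem:lyap}(ii) over $I'=[t_0/4,4t_0]$ gives $\int_{I'}V^2\,dt/t\lesssim\max_IU^2$. At far times, $\max_IU=o(V)$. So the far times in $I'$ have measure $o(t_0)$.

Next we show that, for a large fixed $D$,
\begin{equation}\label{fine}
|X|\le D\epsilon^2y^2\qquad\text{on }[t_0/2,2t_0].
\end{equation}
At near times, \eqref{Xnear}, \eqref{RR} and \eqref{sloc} give
\[
\pm X\lesssim\frac{V^2}{t\delta_\pm}+\epsilon^2y^2 .
\]
Consider a time in $I'$ at which $X\ge\frac12D\epsilon^2y^2$. If it is near and $D$ is large, then $V^2\gtrsim t\delta_+X$. Since $t\delta_+\to\infty$, we have $\epsilon y=o(V)$, and this holds at far times too. Therefore
\[
tX'\ge V^2/20,\qquad t\,|(D\epsilon^2y^2)'|\le2D\epsilon^2yV=o(V^2).
\]
Suppose that $X>D\epsilon^2y^2$ somewhere in $[t_0/2,2t_0]$. This inequality then persists up to $4t_0$. During this time $X$ increases, and $X'\gtrsim\delta_+X$ outside a set of measure $o(t_0)$. Hence
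\[
\log\big(X(4t_0)/\epsilon^2\big)\gtrsim\delta_+t_0.
\]
On the other hand, $X(4t_0)\le e^{o(\delta_+t_0)}$ by \eqref{crude} and \eqref{Uslope}, while $\epsilon^2\ge\eta(t_0)\ge(\delta_+t_0)^{-1/2}$. This is a contradiction. The same argument, run backward to $t_0/4$ with $\delta_-$ in place of $\delta_+$, excludes $X<-D\epsilon^2y^2$. So \eqref{fine} holds.

Let $\ell$ be the left side of \eqref{local}. On the interval of integration, $y\lesssim1+\ell$. By Lemma \ref{lem:lyap}(ii), \eqref{sloc} and \eqref{fine}, the integral of $V^2/t$ over this interval is $O(\epsilon^2(1+\ell)^2)$. The Cauchy--Schwarz inequality gives $\ell\lesssim\sqrt\chi\,\epsilon(1+\ell)$. For small $\chi$ this is \eqref{local}.

\emph{Step 3: the majorant is tight.} By \eqref{local}, we can fix $\chi$ so small that $M(i)\ge M(j)-U(j)/2$ whenever $|i-j|\le\chi j$. Let $k$ be an integer lying between two peaks in the window. We have
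\[
\Omega(j,k)\ge\Omega(j,i)\,\Omega(i,k),
\]
with equality when $i$ lies between $j$ and $k$. It follows that the maximum defining $U(k)$ is attained at some $j$ between those peaks, and that $U(j)=M(j)$.

If $|k-j|>\chi j$, take an integer $i$ between $j$ and $k$ with $\chi j/2\le|i-j|\le\chi j$. Then $M(i)\ge M(j)/2$ and $\Omega(j,i)=o(1)$. So $M(i)\Omega(i,k)>M(j)\Omega(j,k)$, contrary to the choice of $j$. Thus $|k-j|\le\chi j$, and $M(k)\ge M(j)/2\ge U(k)/2$. After thinning, $U\le2M$ at all integers of the window.

\emph{Step 4: summation.} Choose integers $t_1<t_2<\cdots$ through the window, with consecutive ratios in $[1+\chi/2,1+\chi]$. By \eqref{local}, both the length of $\xi$ and the variation of $M$ on $[t_i,t_{i+1}]$ are
\begin{equation}\label{incr}
O\Big(\eta(t_i)^{1/2}M(t_i)+\big(Z_+(t_i)M(t_i)\big)^{1/2}\Big).
\end{equation}
In particular,
\[
M(t_{i+1})^{1/2}\le\big(1+O(\eta(t_i)^{1/2})\big)M(t_i)^{1/2}+O\big(Z_+(t_i)^{1/2}\big).
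\]
Since $\sum_i\eta(t_i)^{1/2}=o(1)$, and $Z_+(t_i)$ is zero or grows geometrically, we get $M(t)\lesssim M(t_1)+Z_+(t)$. Keep $t_1$ fixed, and thin so that $Z_+/M(t_1)$ tends to $\infty$ or to $0$.

In the first case, $p_0>0$, $\|\xi\|\lesssim Z$, and $Z\lesssim\|\xi^k\|$ recurrently. Lemma \ref{lem:power} then applies to the frame \eqref{frame} that is asymptotic to $Z(t)e^{a_0t}$.

In the second case, the terms \eqref{incr} from $t_1$ to the end of the window sum to $o(M(t_1))$. So $\xi/M(t_1)$ has length $o(1)$ and converges along a subsequence. The limit is nonzero, because $M/M(t_1)\to1$ and $M\lesssim\|\xi^k\|$ recurrently. The length bound also gives $V=o(M(t_1))$ recurrently. Hence the frame $M(t_1)e^{a_0t}$ is good.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Proposition \ref{prop:improve}]
Let $\psi$ be a good frame. Then $\|w^k\|/\psi(k)$ has a positive limit. For every $\sigma$ and $j$, put
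\[
\zeta(t)=\frac{\langle\ub_\sigma(t)-\ub(t),e_{\sigma j}\rangle}{\psi(t)}.
\]
After thinning, each such function is zero or regular, and has a limit. Let $h=1$ if the limit is finite, and $h=\zeta$ otherwise. Then
\[
Q_{\sigma j}(k)=B(k)\,Y(k),\qquad
B(t)=\beta_{\sigma j}^{-t}\,\psi(t)\,h(t),\qquad
Y(k)=\frac{\langle\xi^k,e_{\sigma j}\rangle-\zeta(k)}{h(k)}.
\]
The function $B$ is regular. The sequence $Y$ has a finite limit, which is $-1$ if $\zeta$ has an infinite limit.

Choose a time $k$ in the window with $\|\Delta_{k+1}\|=o(1/k)$, and let $\sigma$ be active at $u^k$. Along a subsequence, $\sigma$ does not depend on $\nu$. Fix $j$. By Lemma \ref{lem:reg}(ii), applied to $\zeta$ or to $1/\zeta$, we have $Y(k+1)-Y(k)=o(1/k)$. Since $\sigma$ is active, we also have $Q_{\sigma j}(k+1)=Q_{\sigma j}(k)$.

Suppose that the limit of $Y$ is nonzero. Then $B(k+1)/B(k)=1+o(1/k)$. A regular function with this property is neutral and has power zero. So $Q_{\sigma j}$ equals $1+o(1)$ times a nonzero constant on the whole window, contradicting \eqref{opt}.

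Hence $h=1$ and $Y\to0$ for every $j$. This says that $u^k-\ub_\sigma(k)=o(\psi(k))$ throughout the window. The proposition, and with it Theorem \ref{thm:main}, is proved.
\end{proof}

\section{Analysis of FBS for Sparse Optimization}\label{sec:sparse}

\subsection{Finite Identification Results}

\begin{theorem}\label{thm:fbs}
There is a number $N_1(n,m)$ such that, under Assumption PQ, the iterates of FBS from any starting point satisfy the following.
\begin{enumerate}
\item[(i)] $\N$ splits into at most $N_1(n,m)$ intervals, on each of which a single one of the $m$ affine maps performs every proximal step.
\item[(ii)] For every affine function $\ell:\R^n\to\R$, the sequence $\sgn\ell(x^k)$ changes value at most $N_1(n,m)$ times.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\prox_{\lambda g}=\nabla\Theta$, with $\Theta$ convex and continuously differentiable. For each pair of distinct affine maps in Assumption PQ, choose a hyperplane containing the set where they coincide. On each open chamber of this arrangement, $\nabla\Theta$ agrees with a single map, by continuity and connectedness. On the closed chamber, $\Theta$ and its gradient are therefore those of a convex quadratic. So $\Theta$ has at most $2^{m^2}$ pieces.

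Write $x-\lambda\nabla f(x)=Bx+c$, where $B=I-\lambda\nabla^2f\succeq0$. Put
\[
u^k=B^{1/2}x^k,\qquad\Phi(u)=\Theta(B^{1/2}u+c).
\]
Then $\Phi$ has at most $2^{m^2}$ pieces, and $u^{k+1}=\nabla\Phi(u^k)$. By Theorem \ref{thm:main}, the orbit splits into boundedly many affine intervals.

On one of these, with its first index removed, any affine function of $u^k$ is an exponential polynomial in $k$ of order at most $n+1$, because the Hessian of the piece has nonnegative eigenvalues. The sign of such a function therefore changes at most $2n+1$ times on the interval.

Apply this to the equations of the hyperplanes, evaluated at $Bx^k+c=B^{1/2}u^k+c$. We obtain boundedly many intervals, on each of which $Bx^k+c$ stays in one closed chamber. This proves (i). On each of these intervals, $\ell(x^{k+1})$ is a fixed affine function of $u^k$, which proves (ii).
\end{proof}

\begin{corollary}\label{cor:lasso}
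There is a number $N(n)$ such that FBS, applied to any instance of Problem $\ell_1$-LS with $n$ variables, any $x^0$ and any $\lambda\in(0,1/L]$, satisfies
\[
\#\{k:\ \sgn(x^{k+1})\ne\sgn(x^k)\}\le N(n).
\]
At most $N(|E|)$ of these changes occur after the support has become confined to $E$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:fbs}(ii) to the coordinate functions, and take $N(n)=nN_1(n,3^n)$. Once the support stays in $E$, the iterates are those of FBS for the columns of $A$ indexed by $E$. The Lipschitz constant of that problem is at most $L$.
\end{proof}

\begin{corollary}
Let $f$ be any quadratic polynomial, and let $g$ be the indicator of a nonempty polyhedron in $\R^n$ given by $l$ inequalities. For $\lambda\in(0,1/L]$, the number of changes in the active set of the gradient projection method is bounded in terms of $n$ and $l$ only.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:fbs}(ii), with $m=2^l$, to the slacks of the inequalities.
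\end{proof}

This corollary requires neither convexity of $f$ nor existence of a minimizer.

\subsection{Finite Reduction to Linear Algebra}

Since there are boundedly many phases, one can jump over them one at a time.

\begin{corollary}
For Problem $\ell_1$-LS with $\lambda\in(0,1/L]$ and $K\ge2$, the FBS iterate $x^K$ can be computed exactly with at most $C(n)\log K$ real arithmetic operations and comparisons, together with the eigenvalues of at most $N(n)+1$ symmetric $n\times n$ matrices. Here $C(n)$ depends only on $n$.
\end{corollary}

\begin{proof}
Within a phase, FBS iterates an affine map with linear part $PB$, where $P$ is a coordinate projection and $B=I-\lambda A^TA$. The eigenvalues $\beta_1,\dots,\beta_n$ of $PB$ are those of $PBP$, so they are nonnegative. Compute the $2^i$-th iterates of the map for $2^i\le K$ by repeated squaring.

The end of the phase is determined by the signs of $2n$ affine functions of the iterate, one for each threshold. Along the affine recursion, each of them is a sequence annihilated by $(S-1)\prod_i(S-\beta_i)$, where $S$ is the shift. Suppose that we know the intervals of constant sign of $(S-\beta)\ell$, for a sequence $\ell$. If $\beta=0$, they give those of $\ell$. If $\beta>0$, then $\beta^{-k}\ell_k$ is monotone on each of them, and bisection finds those of $\ell$.

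Removing the factors one at a time locates the end of the phase with a number of bisections bounded in terms of $n$. Each bisection uses $O(\log K)$ of the precomputed maps. By Corollary \ref{cor:lasso}, there are at most $N(n)+1$ phases.
\end{proof}

\subsection{Exponentially Many Changes}

For the examples we take $\lambda=\rho=1$. The forward step for Problem $\ell_1$-LS is then $x\mapsto Bx+c$, with $B=I-A^TA$ and $c=A^Tb$. Every symmetric $B\prec I$ and every $c$ arise in this way, and $\lambda L=1-\lambda_{\min}(B)$.

\begin{proposition}
For $n\ge2$, any bound $N(n)$ as in Corollary \ref{cor:lasso} satisfies $N(n)\ge2^{n-2}$.
\end{proposition}

\begin{proof}
Define linear forms in $z\in\R^n$ by $\ell_1=z_1$ and $\ell_i=2\ell_{i-1}-4z_i$. If
\begin{equation}\label{tent}
z_i=[\ell_{i-1}-\tfrac12]_+\qquad(2\le i\le n)
\end{equation}
and $z_1\in[0,1]$, then $\ell_i=T^{i-1}(z_1)$, where $T(t)=\min(2t,2-2t)$. For small $\delta>0$, consider the recursion
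\[
z_1^{k+1}=[(1-\delta)z_1^k]_+,\qquad z_i^{k+1}=[\delta z_i^k+\ell_{i-1}(z^k)-\tfrac12]_+ ,
\]
started at the solution of \eqref{tent} with $z_1=1$. By induction on $i$, the coordinate $z_i^k$ stays within $O(\delta)$ of the value that \eqref{tent} assigns to $z_1^k$. So the argument of the last bracket is $T^{n-2}(z_1^k)-\frac12+O(\delta)$. The values of $T^{n-2}$ at consecutive multiples of $2^{2-n}$ alternate between $0$ and $1$. As $z_1^k$ decreases from $1$ to $0$, that argument therefore changes strict sign at least $2^{n-2}$ times.

Write the recursion as $z^{k+1}=[\Lambda z^k+d]_+$. The matrix $\Lambda$ is lower triangular, with diagonal entries in $(0,1)$. For $\epsilon>0$, put
\[
B_{ij}=B_{ji}=\epsilon^{i-j}\Lambda_{ij}\quad(i\ge j),\qquad c_i=1+\epsilon^id_i,\qquad x_i=\epsilon^iz_i .
\]
For small $\epsilon$ we have $0\prec B\prec I$, so $\lambda<1/L$. For bounded $z$, FBS reads $z^{k+1}=[(\Lambda+O(\epsilon^2))z^k+d]_+$. The finitely many strict sign changes found above persist for small $\epsilon$, and each of them switches $x_n$ on or off.
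\end{proof}

\subsection{Long Steps and ``Underdamped'' I-FBS}

\begin{proposition}
In each of the following cases, there are an instance of Problem $\ell_1$-LS with $n=2$ and a starting point $x^0=x^1$ for which the support changes infinitely often.
\begin{enumerate}
\item[(i)] FBS, with any prescribed value of $\lambda L$ in $(1,2)$.
\item[(ii)] I-FBS with $\lambda=1/L$, for any prescribed nondecreasing sequence $\alpha_k\in[0,1]$ that is not identically zero.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathbf 1=(1,1)^T$ and $x^*=(1,0)^T$. For $|\beta|<\frac12$, take $B=\beta\mathbf1\mathbf1^T$ and $c=x^*-Bx^*+\mathbf1$. Put
\[
v_k=\mathbf1^T(x^k-x^*),\qquad h_k=(1+\alpha_k)v_k-\alpha_kv_{k-1},
\]
and start with $v_0=v_1=\frac12$. As long as $|\beta h_k|<1$, we have
\[
x^{k+1}=\big(1+\beta h_k,\ [\beta h_k]_+\big)^T,\qquad v_{k+1}=\beta h_k+[\beta h_k]_+ .
\]
Thus $x_2^{k+1}\ne0$ exactly when $v_{k+1}>0$. With the choices below, induction gives $|v_k|\le\frac12$ and $|\beta h_k|<1$ for all $k$.

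(i) Take $\beta\in(-\frac12,0)$, so that $\lambda L=1-2\beta$. Then $v_k$ alternates in sign.

(ii) Choose $\alpha>0$ with $\alpha_k\ge\alpha$ for large $k$, and take $0<\beta<\alpha/8$. Then $\lambda L=1$. The sequence $v_k$ stays positive while $\alpha_k=0$. Once $\alpha_k>0$, the equalities $v_{k+1}=v_k=0$ would force $v_{k-1}=0$. So $v_k$ never vanishes twice in a row.

Suppose that $v_k$ is eventually nonnegative or eventually nonpositive. The same then holds for $h_k$, and for large $k$
\[
\tfrac\alpha2|v_k|\le|v_{k+1}|\le4\beta|v_k| .
\]
The first inequality comes from the sign of $h_{k+1}$, and the second from $|h_k|\le2|v_k|$. Together they force $v_k=0$ for all large $k$, which is impossible. So $v_k$ takes both signs infinitely often.
\end{proof}

Case (ii) includes FISTA and every constant momentum in $(0,1]$. In these examples $f$ is strongly convex and $E=\{1,2\}$. All the changes thus take place inside the orthant identified in \cite{JM1,JM2}.

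\section{Conclusions}

We have shown that every orbit of the gradient of a convex, continuously differentiable, piecewise quadratic function consists of boundedly many affine stretches. The bound depends only on the dimension and the number of pieces. As a result, FBS with a constant step-size at most $1/L$ changes its sign pattern on Problem $\ell_1$-LS at most $N(n)$ times, however ill-conditioned or degenerate the instance is. The conclusion fails for step-sizes in $(1/L,2/L)$, and it fails for FISTA.

The true growth of $N(n)$ remains open. We know that it is at least exponential, but our argument gives no usable upper estimate. We also do not know whether a data-independent bound holds for I-FBS when the step-size and momentum are small enough that no mode is underdamped.

\end{document}
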